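# Exact Soft Margin Boosting with a High-Precision Average Margin Distribution Oracle

Claude

*Autonomous unpublished manuscript*

## Abstract

Mitsuboshi, Hatano and Takimoto proposed a boosting scheme whose base learner returns the average margin vector under a Gibbs distribution on $n$ hypotheses. Their booster solves the soft margin problem on $m$ examples to accuracy $\epsilon$ with $O((\ln n)/\epsilon^2)$ calls. We remove the dependence on $\epsilon$, provided that the booster may choose the temperature and the answers are accurate to $O(\log^2(mn))$ bits. The reason is that a few such calls determine the whole base class on the sample.

For decision stumps on $d$ features, a randomized polynomial-time booster finds exact primal and dual solutions with $d\cdot\mathrm{polylog}(dm)$ calls. For the hard margin and $m>d$, this is optimal up to logarithmic factors, while a max edge base learner must be called $\Omega(m/\log m)$ times even for $d=1$. For classes of VC dimension $r$, the booster identifies the class with $n^{1-1/r}\mathrm{polylog}(mn)$ calls in time $\mathrm{poly}(m,n)$, and identification needs nearly that many calls. Finally, if running time is unrestricted and the class comes from a known family, the number of calls is at most the family's description length per example, up to a factor $\mathrm{polylog}(mn)$. For identification, this is optimal up to such a factor in every family closed under padding.

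## 1. Introduction

The $\ell_1$-norm soft margin problem is a linear program with one variable for each base hypothesis. A booster solves it while seeing the hypotheses only through a base learner, so its main cost measure is the number of calls. LPBoost [2] and ERLPBoost [3] call a learner that returns a hypothesis of maximum edge. Mitsuboshi, Hatano and Takimoto [1] use instead a learner that averages over all hypotheses, and they implement it with a decision diagram (NZDD). Their bound is of order $1/\epsilon^2$, like that of ERLPBoost. It therefore leaves open how much more an average can tell the booster than a single hypothesis.

General methods give a partial answer. Nesterov's method [4] needs $\tilde O(1/\epsilon)$ averages. For the hard margin, Karmarkar, O'Carroll and Sidford [5] need $\tilde O(\epsilon^{-2/3})$ two-sided products with the margin matrix, which is optimal for deterministic algorithms on general real matrices [6]. Cutting plane methods [7] depend on $\epsilon$ logarithmically, but on $m$ linearly. Each of these bounds is polynomial in $1/\epsilon$ or in $m$, even for stumps on one feature.

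This paper shows that the averaging learner discloses its base class almost as fast as information theory permits. An answer has one coordinate for each example. We show that the number of calls needed is essentially the number of bits that describe the class *per example*. For stumps, the class implemented in [1], that number is about $d$, and we attain it in polynomial time. Table 1 compares the bounds. Up to logarithms, ours is the smallest when $d\ll\min\{m,\epsilon^{-2/3}\}$. The same argument identifies an $N\times N$ sign matrix of sign-rank $k$ from $O(k\log^2N)$ matrix-vector products, with unrestricted running time.

Table 1: Calls for decision stumps on $d$ features. Our bound assumes a freely chosen temperature and $O(\log^2(dm))$-bit answers.

| | ERLPBoost [3] | Scheme of [1] | [5] (hard margin) | Cutting planes [7] | This paper |
|---|---|---|---|---|---|
| Calls | $O(\ln(m/\nu)/\epsilon^2)$ | $O(\ln(dm)/\epsilon^2)$ | $\tilde O(\epsilon^{-2/3})$ | $O(m\ln(m/\epsilon))$ | $d\,\mathrm{polylog}(dm)$ |
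| Error | $\epsilon$ | $\epsilon$ | $\epsilon$ | $\epsilon$ | $0$ |
| Base learner | Max edge | Average | Two-sided products | Max edge | Average |

These are bounds on oracle calls. They do not speed up a solver that already holds the features, and our constants are far from practical. They do show that a party who holds the features cannot keep the base class secret while answering such calls accurately.

The closest earlier result is that of Montealegre et al. [8], who reconstruct graphs from hereditary classes using one message per vertex, of length about the entropy per vertex. There each vertex can hash its own row independently. Here all coordinates share one query, and hypotheses cannot be addressed individually. Amsel et al. [9] and Musco and Ramesh [10] study the different problem of approximating real matrices from products. Their bounds are about $\sqrt{\log|\mathcal F|}$ for a finite family $\mathcal F$, and the degeneracy for a sparsity pattern. Our parameter $\kappa$ below is an entropic analogue of degeneracy. Sparse interpolation [11] uses a number of evaluations linear in the number of terms, which here is $n$.

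We also borrow several standard devices: partial identification [12], iterative reweighting [13], counting by subsampling [14], hashing sketches [15], and the expansion of parity in powers of two from coding theory [16].

## 2. Preliminaries

Let $[m]=\{1,\dots,m\}$ and $\Delta_{m,\nu}=\{\boldsymbol d\in[0,1/\nu]^m:\|\boldsymbol d\|_1=1\}$. We write $a^I=\prod_{i\in I}a_i$, use $\circ$ for the coordinatewise product, and denote the $t$-th elementary symmetric polynomial by $e_t$. Entropy in bits is denoted by $\mathrm{Ent}$.

**Soft margin optimization.** Given examples $(x_i,y_i)_{i\in[m]}$, we represent a hypothesis $h$ by the vector $u\in\{0,1\}^m$ with $u_i=1$ exactly when $h(x_i)=y_i$. Its margin vector is $2u-\mathbf 1$. A *base class* is a multiset $U$ of $n$ such vectors, and we put $L=\log_2(2mn)$. In [1], $U$ is the set $H_{|S}$ of distinct vectors. We also allow repetitions. The soft margin problem and its dual are

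$$\max_{\pi}\ \min_{\boldsymbol d\in\Delta_{m,\nu}}\ \sum_{u\in U}\pi_u\,\boldsymbol d\cdot(2u-\mathbf 1)\;=\;\min_{\boldsymbol d\in\Delta_{m,\nu}}\ \max_{u\in U}\ \boldsymbol d\cdot(2u-\mathbf 1),\tag{1}$$

where $\pi$ ranges over distributions on $U$. The hard margin is the case $\nu=1$.

**Base learner.** A call specifies $w=\eta\boldsymbol d\in\mathbb R^m_{\ge0}$. A *$\beta$-bit base learner* returns a vector within $2^{-\beta}$, in each coordinate, of

$$E[\,2u-\mathbf 1\mid w\,],\qquad \Pr[u\mid w]\propto e^{w\cdot(2u-\mathbf 1)}.\tag{2}$$

The booster of [1] fixes $\eta$ and keeps $\boldsymbol d$ in $\Delta_{m,\nu}$. We drop both restrictions; the NZDD procedure of [1] evaluates (2) for every $w$. The booster knows $m$ and $n$, sees $U$ only through calls, and names hypotheses by their vectors. Since (2) is 1-Lipschitz from $\ell_1$ to $\ell_\infty$, queries can be rounded to $O(\beta+\log m)$ bits.

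**Standard facts.** A class of VC dimension $r$ has at most $(k+1)^r$ distinct restrictions to $k$ examples (Sauer), and $r\le\log_2n$. A nonzero polynomial of degree $\ell$ over $\mathbb F_p$ vanishes at a uniformly random point with probability at most $\ell/p$ (Schwartz–Zippel).

## 3. A scheme based on identification

The booster first identifies $U$. It then solves the linear program (1) exactly, for any $\nu$, without further calls.

### 3.1. Formulation

For $J\subseteq[m]$, let $U_J$ be the multiset of restrictions to $J$. We say that $U$ has *growth ratio* at most $\Gamma$ if $U_J$ has at most $\Gamma|J|$ distinct vectors for every nonempty $J$. We may assume $1\le\Gamma\le n$.

**Theorem 3.1** *Given a bound $\Gamma$ on the growth ratio, a randomized booster identifies $U$ with probability at least $0.99$. It makes $O(\Gamma L^{17})$ calls to an $O(L^2)$-bit base learner and runs in time $\mathrm{poly}(m,n)$.*

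Stumps have at most $2d(k+1)\le4dk$ restrictions to $k$ examples. A class of VC dimension $r\ge1$ has at most $\min\{n,(k+1)^r\}\le 2k\,n^{1-1/r}$. Since linear programs can be solved exactly in polynomial time, we obtain the following.

**Corollary 3.1** *Let $U=H_{|S}$, and let the base learner have $O(L^2)$ bits. With probability $0.99$ and in time $\mathrm{poly}(m,n)$, a booster finds exact primal and dual solutions of (1). It needs $d\cdot\mathrm{polylog}(dm)$ calls for stumps on $d$ features, and $n^{1-1/r}\mathrm{polylog}(mn)$ calls for VC dimension $r$, where $d$ or $r$ is given.*

The growth ratio is large for classes such as decision trees, although their descriptions are short. To cover them, let $\mathcal F$ be a family of base classes of size $n$, known to the booster. Define its *description length per example* by

$$\kappa=\max_{\emptyset\ne J\subseteq[m]}\frac{\log_2|\{U_J:U\in\mathcal F\}|}{|J|}.$$

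**Theorem 3.2** *Suppose that all members of $\mathcal F$ have VC dimension at most $r$, where $r\ge1$. A randomized booster with unrestricted running time identifies every $U\in\mathcal F$ with probability at least $0.99$. It makes $O((1+\kappa)r^3L)$ calls to an $O(rL)$-bit base learner.*

**Corollary 3.2** *Let $H$ be a known finite class of VC dimension $r\ge1$ on a finite domain $X$. Let $U$ contain one vector for each $h\in H$, with repetitions kept. With unrestricted running time, $O(r^3L\log(2|X|))$ calls to an $O(rL)$-bit base learner solve (1) exactly with probability $0.99$.*

Indeed, $U_J$ is determined by the labeled examples in $J$, so $\kappa\le\log_2(2|X|)$. For trees of constant depth on $d$ features given by their ranks, this is $d\cdot\mathrm{polylog}(dm)$ calls. For halfspaces with $k$-bit weights and features, it is $\mathrm{poly}(d,k,\log m)$. The argument needs the repetitions: after deduplication, the multiplicities in $U_J$ can depend on examples outside $J$.

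## 4. Algorithms for our scheme

### 4.1. Computation of moments

Let $\mu_I=\sum_{u\in U}u^I$ and $\Phi_t(a)=\sum_{|I|=t}\mu_Ia^I$. Calls at high temperature give the gradients of these polynomials exactly.

**Lemma 4.1** *Let $B,D\ge1$ and $a\in\{0,\dots,B\}^m$. The integers $\partial_j\Phi_t(a)$, for all $j\in[m]$ and $t\le D$, can be computed in polynomial time from $2D$ calls to an $O(D\log(2mnBD))$-bit base learner.*

Moments of low order determine the class.

**Lemma 4.2** *(a) If $U$ has VC dimension at most $r$, then no other multiset has the same $\mu_I$ for all $|I|\le r+1$.*

*(b) For a set $C$ of at most $n$ binary vectors, one can find in polynomial time conjunctions $(\phi_c)_{c\in C}$, each of at most $\log_2n$ literals, such that the matrix $(\phi_c(c'))$ is unitriangular in a suitable order.*

### 4.2. Identification within a known family

For a set $\mathcal P$ of polynomials in $m$ variables, let $\mathcal P_J$ be the set obtained by putting the variables outside $J$ to zero.

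**Theorem 4.1** *Let $\mathcal P$ be a known set of multilinear polynomials over $\mathbb F_p$ of degree at most $\ell$, without constant terms. Suppose that $|\mathcal P_J|\le2^{\kappa|J|}$ for all $J$ and that $p\ge(100\ell m(1+\kappa))^6$. A randomized algorithm identifies every member of $\mathcal P$ with probability $0.99$ from $O(\ell^2(1+\kappa)\log(2m(1+\kappa)))$ evaluations of its gradient.*

The algorithm scans each answer and records the coordinates that it fails to predict. Each failure is paid for by a bit of information. After $\ell$ scans, the restriction to the recorded coordinates determines the polynomial with high probability. Thus the uncertainty that remains is essentially at most $\kappa$ times the information just gained.

**Proof of Theorem 3.2.** Apply Theorem 4.1 to $\Phi_1+\dots+\Phi_{r+1}$. As $\kappa\le n$, we can take a prime $p>n$ of size $\mathrm{poly}(mn)$. The restriction to $J$ depends only on $U_J$. Lemma 4.1 supplies each gradient with $2(r+1)$ calls, and Lemma 4.2(a) recovers $U$. ∎

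The gradient of $a^\top Mb$ is $(Mb,M^\top a)$. Hence Theorem 4.1 also applies to the oracle of [5, 6].

**Corollary 4.1** *Suppose that a known family of $N\times N$ sign matrices has at most $2^{\kappa(|I|+|J|)}$ restrictions to each rectangle $I\times J$. With unrestricted running time, a member is identified with probability $0.99$ from $O((1+\kappa)\log N)$ two-sided products with vectors of $O(\log N)$-bit integers.*

Warren's theorem [17] bounds the number of $a\times b$ matrices of sign-rank at most $k$ by $2^{O(k(a+b)\log(a+b))}$. So $O(k\log^2N)$ products identify such a matrix, and hence solve its zero-sum game exactly.

### 4.3. Identification in polynomial time

Let $K=\lceil C_0L\rceil$ for a large absolute constant $C_0$. Algorithm 1 in Appendix A.4 grows a set $P$ of examples on which the class is known. Hypotheses that agree on $P$ differ on few of the examples still under consideration. Their centered moments are therefore sparse, and each coordinate of the answers can be decoded separately. Examples for which this fails are discarded.

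**Lemma 4.3** *Let $\omega_1,\dots,\omega_m\ge1$ be weights with sum $W\le2^{2K}$. In polynomial time and with $O(\Gamma K^{15})$ calls to an $O(L^2)$-bit base learner, one can compute a set $P\subseteq[m]$ and a multiset such that:*

1. *the multiset is $U_P$, except with probability $1/(1000K^2)$;*
2. *with probability at least $0.4$, the examples outside $P$ have total weight at most $W/(4K)$.*

**Proof of Theorem 3.1.** Start with unit weights and apply Lemma 4.3 repeatedly. Call a run successful if the weight bound in item 2 holds. After each successful run, double the weights outside its set $P$. Stop after $2K^2$ successes, or give up after $8K^2$ runs. By a Chernoff bound and a union bound, with probability $0.99$ we obtain $2K^2$ successes and all multisets are correct.

The total weight never exceeds $m(1+\frac1{4K})^{2K^2}\le me^{K/2}<2^{2K}$. Hence each example is missing from fewer than $2K$ successful runs. Every set of at most $K$ examples therefore lies within the set $P$ of some run. So we can count the members of $U$ that satisfy any conjunction of at most $K$ literals.

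We now compute $U_{[j]}$ from $U_{[j-1]}$. Apply Lemma 4.2(b) to the distinct vectors of $U_{[j-1]}$, and count the members of $U$ that satisfy $\phi_c$ and $u_j=1$. Solving the triangular system gives, for each $c$, the number of its extensions with $u_j=1$. This determines $U_{[j]}$. ∎

## 5. Lower bounds

Call $\mathcal F$ *closed under padding* if, for every $U\in\mathcal F$ and every $J$, some $U'\in\mathcal F$ has $U'_J=U_J$ and has identical columns outside $J$. The family in Corollary 3.2 has this property.

**Theorem 5.1** *The following hold for randomized boosters with success probability $2/3$. Parts (a)–(c) use the base learner that rounds (2) to multiples of $2^{-\beta}$, where $\beta\ge1$.*

*(a) Identification in a family closed under padding needs at least $(\kappa-1)/(2\beta+4)$ calls.*

*(b) If $n\ge2$ and $m\ge3rn^{1/r}$, identifying a set of $n$ vectors of VC dimension at most $r$ needs $\Omega(n^{1-1/r}/(r\beta))$ calls.*

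*(c) For stumps with $m>d\ge9$ and $\nu=1$, finding an exact dual solution of (1) needs $\Omega(d/\beta)$ calls.*

*(d) With a max edge base learner, for stumps with $d=1$, $\nu=1$ and even $m$, finding an exact primal solution needs $\Omega(m/\log m)$ calls.*

Part (d) and Corollary 3.1 separate the two base learners: one needs almost linearly many calls where the other needs polylogarithmically many. Parts (a) and (b) concern identification only, and solving (1) may take fewer calls.

## Appendix A. Algorithms and proofs

### A.1. Proof of Lemma 4.1

For $\tau>0$, query the vector $w$ with $e^{2w_i}=1+\tau a_i$. The answer approximates $g_j(\tau)=E[u_j\mid w]/(1+\tau a_j)=N_j(\tau)/Z(\tau)$, where

$$Z(\tau)=\sum_{u\in U}\prod_i(1+\tau a_iu_i),\qquad N_j(\tau)=\sum_{u\in U}u_j\prod_{i\ne j}(1+\tau a_iu_i)=\sum_{t\ge0}\tau^t\,\partial_j\Phi_{t+1}(a).$$

Both polynomials have integer coefficients, and $Z(0)=n$. So the first $D$ Taylor coefficients of $g_j$ are integer multiples of $n^{-D}$.

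For complex $|\tau|\le\tau_0=1/(4mB)$, every product above is within $e^{1/4}-1<1/3$ of $1$. Thus $|g_j|\le2$ on this disc, and its $t$-th coefficient is at most $2\tau_0^{-t}$ in absolute value.

Put $h=\tau_0/(1280D^2n)$, and evaluate $g_j(\tau_0hy)$ at $y=1,\dots,2D$ with error at most $h^{2D}$. These values are within $5(2Dh)^{2D}$ of those of the Taylor polynomial of degree $2D-1$. For the nodes $1,\dots,k$, the absolute coefficients of the $i$-th Lagrange polynomial sum to $i\binom{k+1}{i+1}$, and these numbers sum to at most $4^k$. Interpolation therefore gives each of the first $D$ coefficients of $g_j$ with error at most

$$5(8Dh)^{2D}(\tau_0h)^{-D}=5(20n)^{-D}\le n^{-D}/4.$$

Rounding makes them exact. The equation $Z'=Z\sum_ja_jg_j$ then gives the first $D$ coefficients of $Z$, and $N_j=Zg_j$ gives the claim. ∎

### A.2. Proof of Lemma 4.2

(a) If $U'\ne U$, there is a minimal set $I$ with $\mu_I\ne\mu'_I$. By inclusion–exclusion, the multiplicities of a pattern with $k$ zeros in $U_I$ and $U'_I$ differ by $(-1)^k(\mu_I-\mu'_I)$. If $I$ is nonempty, then $U_I$ contains all patterns of one parity, so $U$ shatters $|I|-1$ examples. Hence $|I|\le r+1$.

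(b) Split $C$ recursively on nonconstant coordinates until singletons remain. At each split, call the smaller part light, breaking ties arbitrarily. Let $\phi_c$ be the conjunction of the literals on the light edges leading to $c$. There are at most $\log_2n$ of them, and $\phi_c(c)=1$. If $\phi_c(c')=1$ and $c'\ne c$, then $c'$ takes the light edge where the two paths part. Listing light parts first makes the matrix triangular. ∎

### A.3. Proof of Theorem 4.1

**Lemma A.1** *Let $F_1,\dots,F_m$ be jointly distributed polynomials over $\mathbb F_p$ of degree at most $\ell<p$. Let $a$ be an independent uniform point, and put $Y_j=F_j(a)$. Let $J$ be the set of $j$ for which $Y_j$ differs from its most likely value given $(a,Y_{<j})$, with ties broken by a fixed rule. Then $E|J|\le\mathrm{Ent}(Y\mid a)$. Moreover, all the $F_j$ can be decoded from $a$, $Y$ and $(F_j)_{j\in J}$ with error probability at most $3m(\ell/p)^{1/3}$.*

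**Proof.** For $j\in J$, the observed $Y_j$ has conditional probability at most $1/2$. Hence $|J|\le-\log_2\Pr[Y\mid a]$, which gives the first claim.

Put $\theta=(\ell/p)^{2/3}$, and decode in increasing order of $j$. Call $f$ *heavy* if $\Pr[F_j=f\mid F_{<j}]\ge\theta$. For $j\notin J$, output a heavy $f$ with $f(a)=Y_j$. A first error at $j$ requires one of two events.

The first is that a heavy $f\ne F_j$ agrees with $F_j$ at $a$. This has probability at most $\ell/(p\theta)$.

The second is that $F_j$ is not heavy and $Y_j$ equals the prediction, which is a function of $(a,F_{<j})$. Let $q_y=\Pr[F_j\text{ is not heavy},\,F_j(a)=y\mid a,F_{<j}]$. The event has probability at most

$$E\max_yq_y\le\Big(E\sum_yq_y^2\Big)^{1/2}\le(\theta+\ell/p)^{1/2}.$$

For the last step, take two copies of $F_j$ that are independent given $F_{<j}$. They are equal and not heavy with probability at most $\theta$. If they are distinct, they agree at $a$ with probability at most $\ell/p$.

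The two bounds sum to at most $3(\ell/p)^{1/3}$. ∎

There are finitely many deterministic strategies with a given number of queries. By the minimax theorem, it suffices to succeed with probability $0.99$ when the unknown $\Phi$ is drawn from an arbitrary known prior on $\mathcal P$.

**One round.** Set $J_0=\emptyset$. Given $J_k$, let $\Phi^{(k)}$ consist of the terms of $\Phi$ whose variable set $I$ satisfies $I\subseteq J_k$ or $|I\cap J_k|\ge k$. For $k=0,\dots,\ell-1$:

1. Draw a fresh uniform point $a$ and obtain $Y_j=\partial_j\Phi^{(k)}(a)$ for all $j\notin J_k$.
2. Apply Lemma A.1 to the polynomials $F_j=\partial_j\Phi^{(k)}$, $j\notin J_k$, conditioned on the earlier pairs $(a,Y)$. Put $J_{k+1}=J_k\cup J$.

Step 1 takes $\ell$ gradients. Indeed, multiply the coordinates of $a$ in $J_k$ by $\lambda$. Then $\partial_j\Phi$ becomes a polynomial in $\lambda$ of degree less than $\ell$, and $Y_j$ is the sum of its coefficients of degree at least $k$.

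Let $\Omega$ consist of the pairs $(a,Y)$ of the round. It determines the sets $J_k$. Each $Y$ is a function of $\Phi$, $a$ and the earlier pairs, so the chain rule gives

$$E|J_\ell|\le\mathrm{Ent}(\Phi)-\mathrm{Ent}(\Phi\mid\Omega).\tag{3}$$

**Decoding backwards.** The polynomial $\Phi^{(k+1)}$ contains all terms of $\Phi^{(k)}$ that lie inside $J_k$, and all those that involve a variable of $J_{k+1}\setminus J_k$. It therefore determines $F_j$ for $j\in J_{k+1}\setminus J_k$. Lemma A.1 decodes the other $F_j$, and with them all of $\Phi^{(k)}$.

Thus $\Omega$ and $\Phi^{(\ell)}$ determine $\Phi^{(0)}=\Phi$, with error probability at most

$$3\ell m(\ell/p)^{1/3}\le\frac{3\cdot10^{-4}}{m(1+\kappa)}.$$

Now $\Phi^{(\ell)}$ is the restriction of $\Phi$ to $J_\ell$, and $\log_2|\mathcal P|\le\kappa m$. Fano's inequality gives $\mathrm{Ent}(\Phi\mid\Omega)\le\kappa E|J_\ell|+0.005$. Combining this with (3),

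$$\mathrm{Ent}(\Phi\mid\Omega)-0.005\le\frac{\kappa}{1+\kappa}\big(\mathrm{Ent}(\Phi)-0.005\big).$$

Repeat the round with the posterior as the new prior. After $\lceil(1+\kappa)\ln(200m(1+\kappa))\rceil$ rounds, the conditional entropy is at most $0.01$. The most likely polynomial is then wrong with probability at most $0.01$, because every other one has posterior probability at most $1/2$. ∎

### A.4. Main algorithm and proof of Lemma 4.3

We first describe and analyze the process as if $U$ were known. Appendix B carries it out with calls.

The state consists of disjoint sets $P$ of *pivots* and $A$ of *live* examples. All other examples have been discarded. A *cell* $c$ consists of the members of $U$ with a given restriction to $P$, and we identify it with that restriction. For $j\in A$, let $z_{c,j}$ be a majority value of $u_j$ in $c$. For $u\in c$ and $I\subseteq A$, put

$$\mathrm{dev}(u)=\{j\in A:u_j\ne z_{c,j}\},\qquad\xi(c,I)=\sum_{u\in c}\prod_{i\in I}(u_i-z_{c,i}).$$

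The nonzero summands have a common sign. So $|\xi(c,I)|$ counts the $u\in c$ with $I\subseteq\mathrm{dev}(u)$.

Given a set $R_{t-1}\subseteq A$, the *load* of $j\in A$ at stage $t$ is

$$\Lambda_{j,t}=\big|\{(c,I):I\subseteq R_{t-1}\setminus\{j\},\ |I|=t,\ \xi(c,I\cup\{j\})\ne0\}\big|.$$

Let $s=\lceil C_1\Gamma K^7\rceil$ for a large absolute constant $C_1$, chosen before $C_0$.

**Algorithm 1: Identify the class on most examples**

1. Set $P=\emptyset$, $A=[m]$ and $\lambda=1/(KW)$.
2. Perform the following *batch* $2K^2$ times. Cells and majority values are fixed at the start of each batch.
   - Put each $j\in A$ into $R_0$ independently with probability $\rho_j=\lambda\omega_j$.
   - For $t=1,\dots,K$, keep each $j\in R_{t-1}$ in $R_t$ independently with probability $e^{-\Lambda_{j,t}/s}$.
   - Set $P\leftarrow P\cup R_K$ and $A\leftarrow\{j\in A\setminus R_0:\sum_t\Lambda_{j,t}\le s/K\}$.
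3. Double $\lambda$, and discard every $j\in A$ with $\lambda\omega_j>1/K$.
4. If $A\ne\emptyset$, go to step 2. Otherwise output $P$ and $U_P$.

Batches are run at no more than $2K+1$ values of $\lambda$, so there are $O(K^3)$ of them. In each, $\rho_j\le1/K$ for all live $j$. We write $\rho(I)=\sum_{j\in I}\rho_j$.

**Cells have small diameter.** Fix the state before a batch and a set $J\subseteq A$. Let $A'$ be the live set after the batch. We claim that

$$E\big[\mathbb I_{[R_K\cap J=\emptyset]}\ \rho(J\cap A')\big]\le e^2.\tag{4}$$

Take an outcome $o=(R_0,\dots,R_K)$ and an example $j\in A'$. Let $o+j$ be the outcome with $j$ added to every $R_t$. Adding $j$ raises the loads of the members of $R_{t-1}$ by $t\Lambda_{j,t}$ in total. This can only increase the probability of each removal. Therefore

$$\Pr[o+j]\ge\Pr[o]\;\rho_j\exp\Big(-\sum_t(t+1)\Lambda_{j,t}/s\Big)\ge e^{-2}\rho_j\Pr[o].$$

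On pairs with $R_K\cap J=\emptyset$ and $j\in J\cap A'$, the map $(o,j)\mapsto o+j$ is injective, because $j$ is the only member of $J$ in the last set. Summing over these pairs proves (4).

Now let $J$ be the set of live examples on which two given members of a cell differ. By (4), the probability that they stay in one cell with $\rho(J\cap A')>15$ is less than $1/2$. Live sets only shrink. So after $2K^2$ batches this probability is at most $2^{-2K^2}$, and step 3 at most doubles $\rho(J)$. Initially $\rho(A)=1/K$.

Consequently, except with probability $n^2(2K+1)2^{-2K^2}$, any two members of a cell always differ on live examples of total $\rho$-mass at most $30$. If $j\in\mathrm{dev}(u)$, then at least half of the cell differs from $u$ at $j$. Averaging over the cell gives

$$\rho(\mathrm{dev}(u))\le60\quad\text{for all }u\in U.\tag{5}$$

**Loads are small on average.** Consider a batch that starts in a state satisfying (5). Let $\bar\Lambda_j$ count the pairs $(c,I)$ with $I\subseteq R_0\setminus\{j\}$ and $\xi(c,I\cup\{j\})\ne0$. Then $\sum_t\Lambda_{j,t}\le\bar\Lambda_j$, and $\bar\Lambda_j$ is independent of whether $j\in R_0$.

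Generate $R_0$ in two steps. First draw $R'\subseteq A$ with inclusion probabilities $K\rho_j$, and then keep each member with probability $1/K$. Choose one representative $u$ for each distinct vector of $U_{P\cup R'}$. There are at most $1+\Gamma(|P|+|R'|)$ representatives. If $I\subseteq R_0$ and $\xi(c,I)\ne0$, then $I\subseteq\mathrm{dev}(u)$ for some representative $u\in c$.

Put $X_u=|\mathrm{dev}(u)\cap R'|$. Using $|I|\le2^{|I|}$, we get

$$\sum_{j\in A}\rho_jE\bar\Lambda_j=E\sum_{\substack{c,\ I\subseteq R_0\\ \xi(c,I)\ne0}}|I|\ \le\ E\sum_{\text{rep. }u}3^{|\mathrm{dev}(u)\cap R_0|}\ \le\ E\sum_{\text{rep. }u}e^{2X_u/K}.$$

For $K\ge20$ we have $e^{2X/K}\le e^{240}+e^{0.6X-60K}$. By (5), $Ee^{0.6X_u}\le\exp(60K(e^{0.6}-1))\le e^{50K}$. Hence

$$\lambda\sum_{j\in A}\omega_jE\bar\Lambda_j\le e^{240}\big(1+\Gamma(|P|+K\lambda W)\big)+ne^{-10K}.\tag{6}$$

**Little weight is discarded.** Given $R_0$, the batch discards $j$ with probability at most $K\bar\Lambda_j/s$, whether or not $j\in R_0$. Also $E|P|\le4K^2\lambda W$ and $1\le K\lambda W$. By (6), the expected weight discarded in a batch, on the event that (5) holds at its start, is $O(\Gamma K^3W/s)$. Summed over all batches, this is at most $W/(10K)$ if $C_1$ is large.

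An example discarded in step 3 has avoided $2K^2$ draws, each of probability more than $1/(2K)$. These examples contribute expected weight at most $e^{-K}W$.

By Markov's inequality and the bound on the failure of (5), the discarded weight is at most $W/(4K)$ with probability at least $1/2$. Appendix B reproduces the process except with probability $1/(1000K^2)$, which proves both items of the lemma. ∎

### A.5. Proof of Theorem 5.1

Suppose that $N$ instances require pairwise different outputs. For some fixing of its coins, the booster succeeds on $2N/3$ of them, so it must have at least $N/2$ possible transcripts. If the instances have at most $k$ distinct columns, in a fixed arrangement, each rounded answer has at most $2^{k(\beta+2)}$ values. The number of calls $Q$ then satisfies

$$Q\,k(\beta+2)\ge\log_2N-1.\tag{7}$$

(a) Take a set $J$ that attains $\kappa$, and one padded class for each possible $U_J$. Apply (7) with $k=|J|+1$ and $\log_2N=\kappa|J|$.

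(b) Let $k=\lceil r(2n)^{1/r}\rceil\le3rn^{1/r}$, so that $\binom kr\ge2n$. Any $n$ indicator vectors of $r$-subsets of $[k]$ form a class of VC dimension at most $r$. There are at least $2^n$ such classes, and all their other columns are zero. Apply (7).

(c) Let $k=\lfloor(d-1)/4\rfloor$ and $M\in\{0,1\}^{k\times k}$. Consider the following $2k$ equations in $2k+1$ variables:

$$a_i=a_0+\dots+a_{i-1},\qquad b_i=\sum_{j=1}^kM_{ij}a_j\qquad(i\in[k]).$$

The solutions form a line with a nonnegative generator. Since $a_j=2^{j-1}a_0$, the line determines $M$.

Give each variable two examples, labeled $+1$ and $-1$, and let $y$ be the label vector. Turn each equation into a sign vector by replacing the coefficients $1,-1,0$ with $(1,1),(-1,-1),(1,-1)$. Add the $2k+1$ vectors obtained from $y$ by negating one pair. For each of these $4k+1$ vectors $v$, create the binary feature $y\circ v$.

The margin vectors of the stumps are the vectors $\pm v$ and $\pm y$, and their number does not depend on $M$. The value of (1) is $0$, and $\boldsymbol d$ is optimal exactly when it is orthogonal to all of them. Such a $\boldsymbol d$ is constant on pairs and solves the equations, so it determines $M$. Copies of features and examples bring the sizes up to $d$ and $m$. By (7), $Q(4k+2)(\beta+2)\ge k^2-1$.

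(d) Fix $m/2$ positive and $m/2$ negative examples. Let the feature order them so that the labels alternate, starting with $+1$. There are $((m/2)!)^2\ge(m/2e)^m$ such orders.

The labels are a linear combination of stumps, so the optimal margin is positive. An optimal $\pi$ must therefore use a stump in each of the $m-1$ gaps, and hence it determines the order.

On the other hand, $Q$ answers cut the order into at most $Q+1$ blocks. A transcript is specified by the block of each example, together with a boundary and a sign for each answer. So there are at most $(Q+1)^m(2Q+4)^Q$ transcripts. For large $m$ and $Q\le m/(2\log_2m)$, this is less than $(m/2e)^m/2$. ∎

## Appendix B. Computation of a batch

We show by induction that the booster knows, at the start of each batch, the cells, their sizes, and the number of ones of every live example in every cell. These data give $z$ and all $\xi(c,I)$ with $|I|\le1$. Initially they come from $\nabla\Phi_1$.

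Consider stage $t$, and write $R=R_{t-1}$. Call $j$ *in play* if $j\in R$, or if $j\in A\setminus R_0$ and its loads so far sum to at most $s/K$. From the earlier stages, the booster has lists of the nonzero values among

- $\xi(c,I)$, for $I\subseteq R$ and $|I|\le t$;
- $\xi(c,I\cup\{j\})$, for $j$ in play, $I\subseteq R\setminus\{j\}$ and $|I|<t$.

For each $j$ in play, it must now find the vector $f_j(c,I)=\xi(c,I\cup\{j\})$, indexed by $I\subseteq R\setminus\{j\}$ with $|I|=t$, or learn that its support size $\Lambda_{j,t}$ exceeds $sK$. This support lies in the known list of pairs with $\xi(c,I)\ne0$, which we call *candidates*. There are at most $m(n+sK)$ of them.

**Measurements.** Let $a$ and $v$ be nonnegative integer vectors supported on $P$ and $R$ respectively, with entries at most $2^{O(K)}$. Apply Lemma 4.1 at $\sigma a+v$ for $O(K)$ integer values of $\sigma$, and interpolate in $\sigma$. This uses $O(K^2)$ calls with $O(L^2)$ bits. For all $j\in A$ and all $i=O(K)$ at once, it gives

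$$\sum_ce_i(a\circ c)\sum_{u\in c}u_j\;e_t\big((v\circ u)_{R\setminus\{j\}}\big).$$

Substitute $u=z_c+(u-z_c)$ in the inner sum. It becomes

$$\sum_{I\subseteq R\setminus\{j\},\ |I|\le t}v^I\,e_{t-|I|}\big((v\circ z_c)_{R\setminus(I\cup\{j\})}\big)\,\big(z_{c,j}\,\xi(c,I)+\xi(c,I\cup\{j\})\big).$$

Every term other than $v^If_j(c,I)$ is known and can be subtracted in polynomial time. We obtain

$$V_{j,i}(a,v)=\sum_{c,I}e_i(a\circ c)\,v^If_j(c,I).\tag{8}$$

**Parities.** Choose $k$ with $4sK\le2^k<8sK$, and put $D=k+\lceil\log_2(2n+1)\rceil=O(K)$. For binary $a$,

$$(-1)^{a\cdot c}=\prod_l(1-2a_lc_l)\equiv\sum_{i<D}(-2)^ie_i(a\circ c)\pmod{2^D}.$$

Take each entry of $v$ on $R$ from $\{1,2^D-1\}$, and regard $(c,I)$ as a point of $\mathbb F_2^{P\cup R}$. Then $\sum_{i<D}(-2)^iV_{j,i}(a,v)$ is any chosen Walsh coefficient of $f_j$, modulo $2^D$. In this way, calls with nearly uniform positive weights yield signed sums of arbitrary frequency.

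**Recovery.** Draw a uniformly random linear map $G:\mathbb F_2^{P\cup R}\to\mathbb F_2^k$, and measure the $2^k$ characters obtained by composing $G$ with the characters of $\mathbb F_2^k$. The Walsh transform gives the sum of $f_j$ over every fiber of $G$, modulo $2^{D-k}>2n$.

Suppose that $\Lambda_{j,t}\le sK$. With probability at least $3/4$, a given candidate shares its fiber with no other point of the support. Its value, which lies in $[-n,n]$, can then be read off. Repeat this $K$ times and take the most frequent value for each candidate, using $0$ if that value is out of range. This gives a vector $\hat f_j$, each entry of which is wrong with probability at most $e^{-K/8}$.

**Verification.** Let $p$ be a prime between $2^K$ and $2^{K+1}$. Draw $a$ and $v$ uniformly modulo $p$. Compare $\sum_{i\le\log_2n}V_{j,i}(a,v)$ modulo $p$ with the same expression computed from $\hat f_j$.

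In the difference, the coefficient of $a^{I'}v^I$ is $\sum_cc^{I'}(f_j-\hat f_j)(c,I)$, for $|I'|\le\log_2n$. By Lemma 4.2(b), monomials of these degrees span all functions on the cells over $\mathbb F_p$. Since $p>2n$, the difference is a nonzero polynomial whenever $\hat f_j\ne f_j$. Its degree is at most $2K$, so the test misses an error with probability at most $2K2^{-K}$.

If the test fails, or if $\hat f_j$ has more than $sK$ nonzero entries, the booster concludes that $\Lambda_{j,t}>sK$ and discards $j$. Algorithm 1 would have kept such an example with probability at most $e^{-K}$. Otherwise the booster knows $f_j$ and the load, and it follows Algorithm 1. This provides the lists for stage $t+1$.

**The next state.** Under (5), $\Pr[|\mathrm{dev}(u)\cap R_0|\ge K]\le60^K/K!\le2^{-K}$ for each $u$. Outside these events, the $K$ stages list all nonzero $\xi(c,I)$ with $I\subseteq R_K$. They also list those with $I\subseteq R_K\cup\{j\}$, for every $j$ that stays live.

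Let $T$ be any one of these sets $R_K$ and $R_K\cup\{j\}$. The number of $u\in c$ with $\mathrm{dev}(u)\cap T=I$ is

$$\sum_{I\subseteq I'\subseteq T}(-1)^{|I'\setminus I|}\,|\xi(c,I')|.$$

It vanishes unless $(c,I)$ is listed. So the new cells, their sizes and their counts can be computed in polynomial time.

**Cost.** A stage uses $O(sK^2)$ measurements of $O(K^2)$ calls each. There are $O(K^4)$ stages in all, giving $O(sK^8)=O(\Gamma K^{15})$ calls. The total probability of the exceptional events, including the failure of (5), is at most $\mathrm{poly}(m,n,K)\,e^{-K/8}$. This is below $1/(1000K^2)$ when $C_0$ is large, which completes the proof of Lemma 4.3. ∎
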